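# The exact locality gap of Swap Local Search for Maximum Coverage and submodular maximisation over matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Swap Local Search with at most ρ exchanges per move. For monotone submodular functions over matroids of rank p > ρ, we prove that every local maximum attains at least the fraction (p − 1)/(2p − ρ − 1) of the optimum. This matches the coverage instances of Filmus and Ward. Under a cardinality constraint, we determine the exact worst case for monotone submodular functions in terms of ρ, p, the curvature and the distance to an optimal solution. This sharpens the bound of Kerkkamp and Aardal for the Maximum Weighted Coverage problem. Both results rest on one tight inequality, which also gives the exact locality gap for maximising non-negative submodular functions over matroid bases.

*Keywords:* Maximum Weighted Coverage problem, Swap Local Search, Locality gap, Submodular function, Matroid

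## 1. Introduction

In the Maximum Weighted Coverage problem (MCP) we are given a finite set $\mathcal I$ of sites and a finite set of demand points with non-negative weights. Every site covers some of the points. The task is to open $p$ sites so that the covered weight is as large as possible [4].

Let $\phi(X)$ be the weight covered by $X\subseteq\mathcal I$. This function is *submodular*:
$$\phi(X)+\phi(Y)\ge\phi(X\cup Y)+\phi(X\cap Y)\qquad\text{for all }X,Y\subseteq\mathcal I.$$
It is also *monotone*, by which we mean that it is non-decreasing and $\phi(\emptyset)=0$. Many restrictions on the open sites, such as a quota per district, are described by a matroid $M$ of rank $p$ on $\mathcal I$. We therefore consider the model
$$\text{maximise }\ \phi(X)\qquad\text{subject to }\ X\text{ is a basis of }M,$$
with $\phi$ submodular. The word 'basis' always refers to a matroid. A cardinality constraint corresponds to the uniform matroid, in which every set of $p$ sites is a basis.

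We write $X+v$ and $X-v$ for adding and deleting one element. A monotone function has *curvature at most* $c$ if $\phi(X+v)-\phi(X)\ge(1-c)\phi(\{v\})$ whenever $v\notin X$ [5]. Throughout we take $c\in(0,1]$. The value $c=1$ imposes no restriction.

For monotone functions the ratio $1-e^{-1}$ can be attained in randomised polynomial time [2], and it is NP-hard to improve this ratio by a constant even for the MCP [6]. Our subject is the worst-case behaviour of one specific and widely used heuristic, Swap Local Search. We ask exactly how much its guarantee improves when larger swaps are allowed.

### 1.1. Known guarantees for Swap Local Search

Fix an integer $\rho\ge1$. Swap Local Search moves from a basis $S$ to a better basis $X$ with $|S\setminus X|\le\rho$ for as long as one exists. A basis from which no such move is possible is a *ρ-Swap local maximum*. We denote its value by $\theta^L$ and the optimal value by $\theta^*$, and we assume $\theta^*>0$ whenever we divide by it. The *locality gap* of a class of instances is the infimum of $\theta^L/\theta^*$ over its instances and their local maxima. The case $\rho\geq p$ is trivial, so let $\rho<p$.

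The classical result concerns a cardinality constraint.

**Theorem 1** (Nemhauser, Wolsey, Fisher [13]). *Let $M$ be uniform and $\phi$ monotone submodular. Choose $b\in\{0,\dots,\rho-1\}$ such that $\rho$ divides $p+b$. Then every ρ-Swap local maximum satisfies*
$$\frac{\theta^*-\theta^L}{\theta^*}\le\frac{p-\rho+b}{2p-\rho+b}.$$
*The bound is tight when $b=0$.*

For coverage functions the term $b$ can be dropped, and $p$ can be replaced by the distance to an optimum.

**Theorem 2** (Kerkkamp, Aardal [11]). *In an MCP instance, let $S$ be a ρ-Swap local maximum and $O$ an optimal solution, with $k=|S\setminus O|>\rho$. Then*
$$\frac{\theta^*-\theta^L}{\theta^*}\le\frac{k-\rho}{2k-\rho}.$$
*Equality is attained by instances with $p=k$.*

For general matroids, the following guarantee and examples leave a gap whenever $\rho\ge2$.

**Theorem 3** (Fisher, Nemhauser, Wolsey [10]; Filmus, Ward [9]). *For a monotone submodular function over a matroid, every 1-Swap local maximum satisfies $\theta^L\ge\theta^*/2$ [10]. For coverage functions over matroids of rank $p$, the ρ-Swap locality gap is at most $(p-1)/(2p-\rho-1)$ [9].*

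More is known in two special cases. For $\rho=1$, a local maximum $S$ satisfies $2\phi(S)\ge\phi(S\cup O)+\phi(S\cap O)$ for every basis $O$ [12], and curvature $c$ gives the ratio $1/(1+c)$; see [14] for a recent treatment. When exactly one site is chosen from each of $p$ groups, Ferguson, Paccagnan, Pradelski and Marden [8] express the ρ-Swap locality gap for coverage and related objectives as the value of a linear program. We know of no earlier guarantee for general matroids that matches the examples of [9] for all $\rho$, even for coverage functions.

### 1.2. Contribution

We prove the matching guarantee for all matroids and all monotone submodular functions. It is one extreme of a family of tight bounds, whose other extreme contains Theorem 2.

The family is indexed as follows. Let $S$ and $O$ be bases of $M$ with $k=|S\setminus O|\geq1$. Let $m$ be a divisor of $k$, and put $u=k/m$. We call the pair $(S,O)$ *$m$-layered* if there is a matroid $N$ of rank $m$ on $S\triangle O$ with two properties:

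1. each of $S\setminus O$ and $O\setminus S$ is a union of $u$ disjoint bases of $N$;
2. if $Y$ is a union of $u$ disjoint bases of $N$, then $(S\cap O)\cup Y$ is a basis of $M$.

In any matroid, every pair is $k$-layered: restrict $M$ to $S\cup O$ and contract $S\cap O$. In a uniform matroid, every pair is also 1-layered: take $N$ uniform of rank 1.

For $1\le\rho<k$, let $t\in\{0,\dots,m-1\}$ be the remainder of $\rho$ modulo $m$, and define
$$\tau_m(k,\rho)=\frac{k-\rho}{k}+\frac{t(m-t)}{(m-1)k\rho}.$$
The last term is read as zero if $t=0$. The two extreme cases are
$$\tau_1(k,\rho)=\frac{k-\rho}{k},\qquad \tau_k(k,\rho)=\frac{k-\rho}{k-1}.$$

**Theorem 4.** *Let $\phi$ be submodular and $M$ a matroid. Let $S$ be a ρ-Swap local maximum and $O$ an optimal basis, with $k=|S\setminus O|>\rho$. Suppose that $(S,O)$ is $m$-layered, as is always the case for $m=k$, and put $\tau=\tau_m(k,\rho)$. Then*
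$$\theta^*-\theta^L\le\tau\,\big(\phi(S)+\phi(O)-\phi(S\cup O)-\phi(S\cap O)\big).\tag{1}$$
*Consequently:*

*(a) if $\phi$ is monotone with curvature at most $c$, then $\theta^L\ge\theta^*/(1+c\tau)$;*

*(b) if $\phi$ is non-negative, then $\theta^L\ge\theta^*(1-\tau)/(1+\tau)$.*

*For all $p\ge k>\rho$, all divisors $m$ of $k$ and all $c\in(0,1]$, both bounds are attained on partition matroids of rank $p$: (a) by a coverage function and (b) by a directed cut function.*

Under a cardinality constraint the sites in $S\cap O$ can also be swapped out, and this gives a further improvement.

**Theorem 5.** *Let $M$ be uniform of rank $p$, and let $\phi$ be monotone submodular with curvature at most $c$. Let $S$ be a ρ-Swap local maximum and $O$ an optimal basis, with $k=|S\setminus O|>\rho$. Then*
$$\frac{\theta^*-\theta^L}{\theta^*}\le\frac{c\,k(k-\rho)}{c\,k^2+p(k-c\rho)}.$$
*For all $p\ge k>\rho$ and $c\in(0,1]$, equality is attained by an MCP instance.*

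For $c=1$ and $k=p$ this is the bound of Theorem 2, now valid for every monotone submodular function. In all other cases it is strictly smaller. For example, with $p=10$, $k=5$ and $\rho=c=1$, the bound drops from $4/9$ to $4/13$.

Taking the worst case over $k$ gives the locality gaps.

**Corollary 6.** *Let $1\le\rho<p$.*

*(a) The ρ-Swap locality gaps for maximising a submodular function over the bases of a matroid of rank $p$ are exactly as follows.*

| Objective | All matroids | Uniform matroids |
|---|---|---|
| Monotone, or coverage | $\dfrac{p-1}{2p-\rho-1}$ | $\dfrac{p}{2p-\rho}$ |
| Monotone, curvature at most $c$ | $\dfrac{p-1}{p-1+c(p-\rho)}$ | $\dfrac{p}{p+c(p-\rho)}$ |
| Non-negative | $\dfrac{\rho-1}{2p-\rho-1}$ | $\dfrac{\rho}{2p-\rho}$ |

*(b) Let $p=um$, and consider the matroids whose bases are the unions of $u$ disjoint bases of some matroid of rank $m$. For monotone submodular functions, the locality gap of this class is exactly $1/(1+\tau_m(p,\rho))$. It is attained by coverage instances with $m$ districts and a quota of $u$ sites in each.*

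Part (a) closes the gap in Theorem 3 and shows that the term $b$ in Theorem 1 is never needed. By part (b), equal quotas in $m$ districts have the same locality gap as a single cardinality constraint precisely when $m$ divides $\rho$.

The main difficulty is that in a general matroid several feasible single swaps need not combine into a feasible multiple swap. We overcome this by modifying the procedure for merging two bases in the swap rounding of Chekuri, Vondrák and Zenklusen [3]. That procedure uses independent coin flips, so the distance of its output from $S$ is random. We draw the coins without replacement, which fixes the distance, and prove a sharp inequality for the resulting basis (Lemma 7).

Our second step uses a fixed-size form of a sampling inequality of Feige, Mirrokni and Vondrák [7]. Our worst-case instances include those of [11] for $m=1$ and give the ratio of [9] for $m=k$.

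## 2. The swap locality gap

The proofs are divided into the following steps:

1. merge two bases into a random basis at a prescribed distance;
2. use the symmetry between layers to construct a random neighbour of $S$;
3. account for the curvature and for the common sites;
4. construct the worst-case instances.

A fifth step combines the results.

### 2.1. Step 1: merge two bases

We use the symmetric exchange property of matroids [1]. If $P$ and $Q$ are bases and $s\in P\setminus Q$, then there is an $o\in Q\setminus P$ such that both $P-s+o$ and $Q-o+s$ are bases.

**Lemma 7.** *Let $P$ and $Q$ be bases of a matroid, and let $n=|P\setminus Q|=a+r$ with integers $a,r\ge0$. There is a random basis $Z$ with $P\cap Q\subseteq Z\subseteq P\cup Q$ and $|Z\setminus P|=r$ such that every submodular function $\psi$ satisfies*
$$n(n-1)\,\mathbb E\,\psi(Z)\ \ge\ a(a-1)\psi(P)+r(r-1)\psi(Q)+ar\big(\psi(P\cup Q)+\psi(P\cap Q)\big).\tag{2}$$

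**Proof.** We use induction on $n$. If $r=0$ take $Z=P$, and if $a=0$ take $Z=Q$. In both cases (2) is an equality. This covers $n\le1$.

Now let $a,r\ge1$, and write $U=P\cup Q$ and $C=P\cap Q$. Choose $s\in P\setminus Q$ and $o\in Q\setminus P$ such that $P'=P-s+o$ and $Q'=Q-o+s$ are bases. We apply the induction hypothesis to two pairs at distance $n-1$.

- The pair $(P',Q)$ has union $U-s$ and intersection $C+o$. Let $Z_1$ be its random basis for the parameters $(a,r-1)$.
- The pair $(P,Q')$ has union $U-o$ and intersection $C+s$. Let $Z_2$ be its random basis for the parameters $(a-1,r)$.

Let $Z=Z_1$ with probability $r/n$ and $Z=Z_2$ with probability $a/n$. Since $Z_1$ contains $o$ but not $s$, we have $|Z_1\setminus P|=|Z_1\setminus P'|+1=r$. Thus $C\subseteq Z\subseteq U$ and $|Z\setminus P|=r$ in both cases.

If $n=2$, then $Z_1=P'$ and $Z_2=Q'$. These sets have union $U$ and intersection $C$, so (2) is the submodular inequality for them.

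Let $n\ge3$. Add $r$ times the inequality for $Z_1$ to $a$ times the inequality for $Z_2$. This gives
$$\begin{aligned}
n(n-1)(n-2)\,\mathbb E\,\psi(Z)\ \ge\ & a(a-1)(a-2)\psi(P)+r(r-1)(r-2)\psi(Q)\\
&+ar(a-1)\big[\psi(P')+\psi(C+s)+\psi(U-o)\big]\\
&+ar(r-1)\big[\psi(Q')+\psi(C+o)+\psi(U-s)\big].
\end{aligned}\tag{3}$$
By submodularity,
$$\begin{aligned}
\psi(P')+\psi(C+s)&\ge\psi(P+o)+\psi(C),\\
\psi(P+o)+\psi(U-o)&\ge\psi(U)+\psi(P).
\end{aligned}$$
Hence the first bracket in (3) is at least $\psi(P)+\psi(U)+\psi(C)$. Symmetrically, the second is at least $\psi(Q)+\psi(U)+\psi(C)$.

Both brackets have non-negative coefficients, so we may substitute these bounds. The coefficients of $\psi(P)$, $\psi(Q)$ and $\psi(U)+\psi(C)$ then become
$$a(a-1)(n-2),\qquad r(r-1)(n-2),\qquad ar(n-2),$$
respectively. Dividing by $n-2$ gives (2). □

### 2.2. Step 2: use the symmetry between layers

To exchange $\rho$ elements, we exchange as many complete layers as possible and apply Lemma 7 to the remainder.

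**Lemma 8.** *Let $N$ be a matroid of rank $m$. Let $P$ and $Q$ be disjoint sets, each a union of $u$ disjoint bases of $N$. Put $k=um$ and let $1\le\rho<k$. There is a random set $Y\subseteq P\cup Q$, always a union of $u$ disjoint bases of $N$ with $|Y\cap Q|=\rho$, such that every submodular function $\psi$ satisfies*
$$\mathbb E\,\psi(Y)\ \ge\ \psi(P)+\frac{\rho}{k}\Big(\psi(Q)-\psi(P)-\tau_m(k,\rho)\,\Delta\Big),$$
*where $\Delta=\psi(P)+\psi(Q)-\psi(P\cup Q)-\psi(\emptyset)$.*

**Proof.** List the $u$ bases that form $P$ in a uniformly random order $P_1,\dots,P_u$. Independently, list those that form $Q$ in a uniformly random order $Q_1,\dots,Q_u$. For $0\le i,j\le u$ define
$$W(i,j)=P_1\cup\dots\cup P_i\cup Q_1\cup\dots\cup Q_j,\qquad g(i,j)=\mathbb E\,\psi(W(i,j)).$$

We first bound $g$ from below. For $0<i<u$, the sets $W(i,j)$ and $W(i-1,j)\cup P_{i+1}$ have the same distribution. Their union is $W(i+1,j)$ and their intersection is $W(i-1,j)$. Therefore $2g(i,j)\ge g(i+1,j)+g(i-1,j)$. So $g$ is concave in $i$, and likewise in $j$.

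Applying concavity in one variable and then in the other, we see that $g$ is at least the bilinear interpolation of its four corner values. With $x=i/u$ and $y=j/u$, this reads
$$g(i,j)\ \ge\ \psi(\emptyset)+x\big(\psi(P)-\psi(\emptyset)\big)+y\big(\psi(Q)-\psi(\emptyset)\big)-xy\,\Delta.\tag{4}$$

Next we define $Y$. Write $\rho=qm+t$ with $0\le t<m$, so that $q\le u-1$. Given the two orders, let $Z$ be the random basis of Lemma 7 for the disjoint bases $P_{u-q}$ and $Q_{q+1}$, with $n=m$ and $r=t$. Put
$$Y=W(u-q-1,q)\cup Z.$$
This is a union of $u$ disjoint bases of $N$, and $|Y\cap Q|=qm+t=\rho$.

If $t=0$, let $\xi=\eta=0$. Otherwise $m\ge2$, and we let $\xi$ and $\eta$ be two draws without replacement from an urn with $t$ ones and $m-t$ zeros. We claim that
$$\mathbb E\,\psi(Y)\ \ge\ \mathbb E\,g(u-q-\xi,\ q+\eta).\tag{5}$$
For $t=0$ this is an equality, because $Z=P_{u-q}$. For $t>0$, apply (2) to the submodular function $X\mapsto\psi(W(u-q-1,q)\cup X)$ and divide by $m(m-1)$. The coefficients belonging to the sets
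$$P_{u-q},\qquad Q_{q+1},\qquad P_{u-q}\cup Q_{q+1},\qquad\emptyset$$
are the probabilities that $(\xi,\eta)$ equals $(0,0)$, $(1,1)$, $(0,1)$ and $(1,0)$, respectively. Averaging over the orders gives (5).

Finally, put $x=1-(q+\xi)/u$ and $y=(q+\eta)/u$. Since $\mathbb E\,\xi=\mathbb E\,\eta=t/m$, we have $\mathbb E\,x=1-\rho/k$ and $\mathbb E\,y=\rho/k$. The covariance of $\xi$ and $\eta$ is zero for $t=0$, and otherwise it is
$$\frac{t(t-1)}{m(m-1)}-\frac{t^2}{m^2}=-\frac{t(m-t)}{m^2(m-1)}.$$
Hence
$$\mathbb E[xy]=\frac\rho k\Big(1-\frac\rho k\Big)-\frac{\operatorname{Cov}(\xi,\eta)}{u^2}=\frac\rho k\,\tau_m(k,\rho).$$
Substituting (4) into (5) and using these three expectations proves the lemma. □

### 2.3. Step 3: use the curvature and the common sites

For two bases $S$ and $O$, put $C=S\cap O$ and
$$G=\phi(O)-\phi(S),\qquad A=\phi(S)-\phi(C),\qquad \Delta=\phi(S)+\phi(O)-\phi(S\cup O)-\phi(C).$$

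**Lemma 9.** *Let $\phi$ be monotone submodular with curvature at most $c$, and let $S$ and $O$ be bases with $k=|S\setminus O|\ge1$.*

*(a) We have $\Delta\le cA\le c\,\phi(S)$.*

*(b) If $M$ is uniform of rank $p$ and $S$ is a 1-Swap local maximum, then*
$$\phi(C)\ge\frac{p-k}{k}\big(G+(1-c)A\big).$$

**Proof.** Add the elements of $S\setminus O$ to $O$ one at a time. The curvature bound and submodularity give
$$\phi(S\cup O)-\phi(O)\ \ge\ (1-c)\sum_{s\in S\setminus O}\phi(\{s\})\ \ge\ (1-c)A.\tag{6}$$
The left-hand side equals $A-\Delta$, and $\phi(C)\ge0$. This proves (a).

For (b), let $v\in C$ and $o\in O\setminus S$. By submodularity and local optimality,
$$\phi(S+o)-\phi(S)\ \le\ \phi(S-v+o)-\phi(S-v)\ \le\ \phi(S)-\phi(S-v).$$
Sum over the $k$ choices of $o$. Together with (6) and submodularity, this yields
$$G+(1-c)A\ \le\ \phi(S\cup O)-\phi(S)\ \le\ k\big(\phi(S)-\phi(S-v)\big).$$
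Now sum over the $p-k$ elements $v\in C$. Submodularity gives $\sum_{v\in C}(\phi(S)-\phi(S-v))\le\phi(C)$, and (b) follows. □

### 2.4. Step 4: construct worst-case instances

Fix $k=um>\rho$ and put $\tau=\tau_m(k,\rho)$. Take disjoint sets $S$ and $O$ of size $k$. Split them into groups $S^1,\dots,S^m$ and $O^1,\dots,O^m$, each of size $u$. Let $M$ be the partition matroid whose bases contain exactly $u$ elements of each district $S^i\cup O^i$. The pair $(S,O)$ is $m$-layered: take for $N$ the matroid whose bases contain one element of each district.

Define a bipartite graph $H$ between $S$ and $O$. If $m=1$, it is complete. If $m\ge2$, join $s\in S$ to $o\in O$ exactly when they lie in different districts. The graph is regular of degree $D$, where $D=k$ for $m=1$ and $D=k-u$ for $m\ge2$. Let $h(R,T)$ be the number of edges between $R\subseteq S$ and $T\subseteq O$.

**Lemma 10.** *There is a non-negative, non-decreasing function $\delta$ on $\{1,\dots,k\}$ with $\delta(k)=D$ and $\delta(\rho)=(1-\tau)D$ such that the following holds. If $(S\setminus R)\cup T$ is a basis of $M$, where $R\subseteq S$, $T\subseteq O$ and $|R|=|T|=r\geq1$, then $h(R,T)\le r\,\delta(r)$.*

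The proof is an edge count and is given in the Appendix. The lemma implies that $\tau\le1$.

For $\beta\ge0$, define
$$\phi_\beta(X)=\beta\,|X\cap S|+(\beta+\tau D)\,|X\cap O|-h(X\cap S,\,X\cap O).$$
The number of edges inside a set is supermodular, so $\phi_\beta$ is submodular.

**Lemma 11.** *For $\phi_\beta$ and $M$, the basis $S$ is a ρ-Swap local maximum of value $k\beta$, and $O$ is an optimal basis of value $k(\beta+\tau D)$.*

**Proof.** The two values are immediate. Let $X=(S\setminus R)\cup T$ be a basis with $|R|=|T|=r\ge1$. Since $h(S\setminus R,T)=rD-h(R,T)$, Lemma 10 gives
$$\phi_\beta(X)-\phi_\beta(S)=h(R,T)-r(1-\tau)D\ \le\ r\big(\delta(r)-\delta(\rho)\big).$$
The right-hand side is non-positive for $r\le\rho$. For every $r\le k$ it is at most $k(\delta(k)-\delta(\rho))=k\tau D=\phi_\beta(O)-\phi_\beta(S)$. □

### 2.5. Step 5: combining the results

**Proof of Theorem 4.** Let $N$ be a matroid showing that $(S,O)$ is $m$-layered. Apply Lemma 8 with $P=S\setminus O$, $Q=O\setminus S$ and $\psi(Y)=\phi(C\cup Y)$. The quantity $\Delta$ of that lemma then agrees with the one in Step 3. The set $X=C\cup Y$ is always a basis of $M$ with $|S\setminus X|=\rho$, and
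$$\mathbb E\,\phi(X)-\phi(S)\ \ge\ \frac\rho k\,(G-\tau\Delta).\tag{7}$$
Local optimality makes the left-hand side non-positive. Hence $G\le\tau\Delta$, which is (1). Part (a) now follows from Lemma 9(a). Part (b) follows because $\Delta\le\theta^L+\theta^*$ for non-negative $\phi$.

For tightness we use Lemma 11, in which $\theta^L/\theta^*=\beta/(\beta+\tau D)$.

For (a), take $\beta=D/c$. Then $\phi_\beta$ is the coverage function with the following demand points:

- for each edge of $H$, a point of weight 1 covered by its two ends;
- for each $s\in S$, a point of weight $\beta-D$ covered only by $s$;
- for each $o\in O$, a point of weight $\beta+\tau D-D$ covered only by $o$.

Every site $v$ has $\phi_\beta(\{v\})\ge D/c$. Its marginal values are therefore at least $\phi_\beta(\{v\})-D\ge(1-c)\phi_\beta(\{v\})$, so the curvature is at most $c$. The ratio is $1/(1+c\tau)$.

For (b), take $\beta=(1-\tau)D/2$. Replace each edge $so$ of $H$ by an arc from $s$ to $o$ of weight $(1-\tau)/2$ and an arc from $o$ to $s$ of weight $(1+\tau)/2$. Then $\phi_\beta(X)$ is the total weight of the arcs leaving $X$. The ratio is $(1-\tau)/(1+\tau)$.

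These instances have rank $k$. To obtain rank $p$, add $p-k$ elements that belong to every basis and do not affect the objective. □

**Proof of Theorem 5.** The pair $(S,O)$ is 1-layered. With $\tau=(k-\rho)/k$, inequality (1) and Lemma 9(a) give $A\ge G/(c\tau)$. By Lemma 9(b),
$$\begin{aligned}
\theta^*=G+A+\phi(C)\ &\ge\ \frac pk\big(G+(1-c)A\big)+cA\\
&\ge\ \frac{G}{c\tau}\Big(\frac pk\,(c\tau+1-c)+c\Big)=G\,\frac{ck^2+p(k-c\rho)}{ck(k-\rho)}.
\end{aligned}$$
This is the stated bound.

For tightness, start from the coverage instance above with $m=1$, $D=k$ and $\beta=k/c$, on disjoint sets $S$ and $O$ of size $k$. Add a set $C$ of $p-k$ new sites. Each covers one new point of its own, of weight $\beta-\rho$. The curvature is still at most $c$. Let any $p$ sites be feasible.

Every solution arises from $S\cup C$ by closing $j$ sites of $S$ and $r-j$ sites of $C$ and opening $r$ sites of $O$, for some $0\le j\le r\le k$. The change in value is
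$$-j\beta-(r-j)(\beta-\rho)+r(\beta+k-\rho)-(k-j)r=j(r-\rho).$$
This is non-positive for $r\le\rho$ and largest for $j=r=k$. Hence $S\cup C$ is a ρ-Swap local maximum, and $O\cup C$ is an optimal solution at distance $k$ from it. We have
$$\theta^*-\theta^L=k(k-\rho),\qquad \theta^*=k^2+p\,(k/c-\rho),$$
so equality holds. □

**Proof of Corollary 6.** Let $S$ be a ρ-Swap local maximum and $O$ an optimal basis.

(a) If $k=|S\setminus O|\le\rho$, then $S$ is optimal. Otherwise apply Theorem 4 with $m=k$, or with $m=1$ in the uniform case. Both $\tau_k(k,\rho)$ and $\tau_1(k,\rho)$ are non-decreasing in $k$, so the bounds are weakest at $k=p$. The instances with $k=p$ attain them, and their matroid is uniform when $m=1$.

(b) Let $N$ be the given matroid of rank $m$. By the matroid union theorem [15, Chapter 42], the unions of $u$ independent sets of $N$ form a matroid. As $N$ has $u$ disjoint bases, this matroid is $M$.

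Since $S$ and $O$ may overlap, let $\hat O$ be a disjoint copy of $O$, and let $\pi:S\cup\hat O\to\mathcal I$ be the natural map. Call a subset of $S\cup\hat O$ independent if $\pi$ maps it injectively onto an independent set of $N$. This defines a matroid $\hat N$ of rank $m$, in which each of $S$ and $\hat O$ is a union of $u$ disjoint bases. The function $\psi(Y)=\phi(\pi(Y))$ is submodular, because $\phi$ is monotone and submodular.

Let $Y$ be the random set of Lemma 8 for $\hat N$, $P=S$ and $Q=\hat O$. The set $\pi(Y)$ is independent in $M$ and contains at least $p-\rho$ elements of $S$. It therefore extends to a basis $X$ of $M$ with $|S\setminus X|\le\rho$. Thus $\psi(Y)\le\phi(X)\le\phi(S)$, and Lemma 8 gives
$$\theta^*-\theta^L\ \le\ \tau_m(p,\rho)\big(\phi(S)+\phi(O)-\phi(S\cup O)\big)\ \le\ \tau_m(p,\rho)\,\theta^L.$$
The coverage instances of Theorem 4 with $k=p$ and $c=1$ attain this bound. □

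Inequality (7) does not use local optimality, so it also bounds the speed of the search. Let $M$ be any matroid of rank $p>\rho$, and let $\phi$ be monotone submodular with curvature at most $c$. Put $\alpha=(p-1)/(p-1+c(p-\rho))$, and suppose that each iteration takes a best move.

Consider a basis $S$ with $\phi(S)<\alpha\theta^*$. If it is within distance $\rho$ of an optimum, the next basis is optimal. Otherwise, (7) with $m=k$ and Lemma 9(a) show that the next move gains at least
$$\frac\rho p\Big(\theta^*-\frac{\phi(S)}{\alpha}\Big)\ \ge\ \frac\rho p\big(\alpha\theta^*-\phi(S)\big).$$
Hence, for $0<\varepsilon<1$ and any initial basis, the value is at least $(1-\varepsilon)\alpha\theta^*$ after at most $\lceil(p/\rho)\ln(1/\varepsilon)\rceil$ iterations.

## Appendix. Proof of the edge count

We prove Lemma 10. For $m=1$ we have $h(R,T)=r^2$, and $\delta(r)=r$ has all the required properties.

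Let $m\ge2$. As $(S\setminus R)\cup T$ is a basis, the sets $R$ and $T$ contain the same number $r_i$ of elements of district $i$. Hence $h(R,T)=r^2-\sum_i r_i^2$.

Write $r=qm+t$ with $0\le t<m$. Among non-negative integer vectors of length $m$ with sum $r$, the sum of squares is smallest when $t$ entries equal $q+1$ and the others equal $q$. The minimum is
$$\sigma(r)=\frac{r^2+t(m-t)}{m}.$$
Define
$$\delta(r)=r-\frac{\sigma(r)}r=\frac{m-1}{m}\,r-\frac{t(m-t)}{mr}.$$
Then $h(R,T)\le r\delta(r)$, and $\delta(r)\ge0$ because $\sigma(r)\le r^2$. Substitution gives $\delta(k)=k-u=D$ and $1-\delta(\rho)/D=\tau_m(k,\rho)$.

It remains to show that $\delta$ is non-decreasing. All entries of the minimising vector are at least $q$, so $\sigma(r)\ge qr$ and thus $\delta(r)\le r-q$. Moreover, $\sigma(r+1)=\sigma(r)+2q+1$. Therefore
$$(r+1)\,\delta(r+1)=r\,\delta(r)+2(r-q)\ \ge\ (r+2)\,\delta(r)\ \ge\ (r+1)\,\delta(r).\qquad\square$$
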